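# Self-calibration of the mixture of local linear and quadratic approximations in nonconcave penalized regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The MLLQA algorithm of Sidi Zakari, Mkhadri and N'Guessan adds the local linear and the local quadratic approximations of the SCAD penalty. We ask what it does in high dimension when its tuning parameter $\lambda$ is far too small. For independent Gaussian irrelevant predictors, we prove that it calibrates itself. Started from the ridge estimator, it estimates the relevant coefficients as efficiently as the oracle, uniformly over a range of $\lambda$ that extends polynomially below $n^{-1/2}$, even though it then nearly interpolates the noise. Its perturbation parameter need only lie polynomially between $\sqrt n\,p^{-3/4}$ and $n^{-1/2}$, and the exponent $3/4$ is sharp for keeping the irrelevant coefficients at the scale of the perturbation. Each approximation used alone can fail with the same parameters. With the Lasso penalty, the same mechanism gives the minimax rate for growing sparsity.

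**RÉSUMÉ.** Nous étudions l'algorithme MLLQA en grande dimension lorsque le paramètre de régularisation est beaucoup trop petit. Pour des prédicteurs non pertinents gaussiens et indépendants, il se calibre de lui-même et reste aussi efficace que l'oracle, alors que chacune des deux approximations qui le composent peut échouer.

**KEYWORDS:** Regression, SCAD penalty, MLLQA algorithm, Oracle property, Benign overfitting.

**MOTS-CLÉS :** Régression, pénalité SCAD, algorithme MLLQA, propriété oracle, surapprentissage bénin.

## 1. Introduction

In sparse regression with $n$ observations, $p\gg n$ predictors and noise level $\sigma$, a concave penalty such as SCAD [10] can match the oracle who knows the relevant variables. This depends on the penalty level $\lambda$. The classical theory assumes $\sqrt n\lambda\to\infty$. The high dimensional theory takes $\lambda$ at least of order $\sigma\sqrt{(\log p)/n}$ [11, 14], or $\sigma\sqrt{\log(p/s)/n}$ when there are $s$ relevant variables [12]. The square-root Lasso [4] avoids the unknown $\sigma$ by changing the loss.

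SCAD estimates are often computed by the perturbed local quadratic approximation (PLQA) of Hunter and Li [13], or by the local linear approximation (LLA) of Zou and Li [21]. Sidi Zakari, Mkhadri and N'Guessan [18] added the two, with a perturbation $\tau$, so that more than $n$ variables could be selected. They proved the oracle property for one step of this algorithm, MLLQA, with $p$ fixed, $\sqrt n\lambda\to\infty$ and $\sqrt n\tau\to0$. For $p>n$ they started it from the ridge estimator.

Selecting more than $n$ variables matters most when $\lambda$ is small and the noise is fitted. That regime has been studied for interpolators with isotropic Gaussian predictors:

- The minimum $\ell_1$ norm interpolator has squared error of order $\sigma^2/\log(p/n)$ [7, 19].
- Minimum $\ell_q$ norm interpolators come close to the minimax rate for 1-sparse signals [8]. See [1, 3] for more general designs.
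- Zhou and Ge [20] obtain $\sigma^2s(\log p)^5/n$ by gradient descent in a special parametrization. They need $n\gtrsim s^4$ and a parameter tuned to $\sigma$.
- The minimax rate is reached in two stages by computing a tuned estimator and then interpolating its residuals [15].

The idea that many small coefficients can absorb the noise and regularize the other coefficients comes from this literature.

In this paper, we ask whether the mixture can do something that neither of its ingredients does. We show that it no longer needs $\lambda$ to exceed the noise level. One choice of $\tau$, not depending on $\sigma$, gives oracle efficiency simultaneously for all $\lambda$ between $\tau\log n$ and a vanishing fraction of the smallest signal. The result concerns the actual limit of the nonconvex iteration. To our knowledge, it is the first oracle result for a penalized least squares algorithm in which $\sqrt n\lambda$ may tend to zero. We also obtain an interpolator, defined by one separable convex penalty, that attains the minimax order $\sigma^2s(\log p)/n$ [17] for all $s\le cn/\log p$ when $p\ge n^{8/3+c}$.

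Informally, the reason is that adding the two approximations counts the penalty twice. A variable enters when its correlation with the residual exceeds $\lambda$, but its coefficient stays of order $\tau$ unless that correlation approaches $2\lambda$. If $\lambda$ is too small, roughly $m=\sigma\sqrt n/\tau$ irrelevant variables enter. They shrink the residual until $\lambda$ equals $\sqrt{2\log(p/m)}$ standard deviations of a null correlation. The second threshold is then out of reach of all irrelevant variables if $2\sqrt{2\log(p/m)}>\sqrt{2\log p}$, that is, if $m<p^{3/4}$.

Section 2 recalls the algorithms, and Section 3 identifies the function that MLLQA minimizes. Section 4 contains the statistical results. Section 5 compares the mixture with its ingredients, and Section 6 concludes.

## 2. Linear, quadratic and mixed approximation algorithms

In this Section, we fix the notation and write the three algorithms in a common form.

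### 2.1. Model and penalties

We observe $y=X\beta^*+\varepsilon\in\mathbb R^n$, where $X$ has columns $x_1,\dots,x_p$. Let $S$ be the support of $\beta^*$, let $s=|S|$, and let $N$ be the complement of $S$. The oracle estimator is $\hat\beta^{\rm or}_S=(X_S^tX_S)^{-1}X_S^ty$. We write $\|\cdot\|$ for the Euclidean norm, and "w.h.p." for "with probability tending to one".

The penalty $J$ is either the Lasso penalty $J(t)=\lambda t$ or SCAD, given by $J(0)=0$ and
$$J'(t)=\min\Big\{\lambda,\ \frac{(a\lambda-t)_+}{a-1}\Big\},\qquad a>2. \tag{1}$$

### 2.2. Local approximation algorithms

Each algorithm iterates
$$\beta^{(k+1)}=\operatorname*{argmin}_\beta\Big\{\frac{\|y-X\beta\|^2}{2n}+\sum_j\ell(|\beta^{(k)}_j|)\,|\beta_j|+\frac12\sum_jq(|\beta_j^{(k)}|)\,\beta_j^2\Big\}. \tag{2}$$
LLA takes $\ell=J'$ and $q=0$. PLQA takes $\ell=0$ and $q(t)=J'(t)/(t+\tau)$. MLLQA, which is equation (9) of [18], takes
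$$\ell=J',\qquad q(t)=\frac{J'(t)+\tau}{t+\tau},\qquad\tau>0 .$$
The ridge initial value is
$$\beta^{(0)}=X^t\xi,\qquad \xi=(XX^t+\omega I)^{-1}y, \tag{3}$$
with any nonrandom $\omega=\omega_n\in[0,\infty]$. The choice $\omega=\infty$ means $\beta^{(0)}=0$.

## 3. Convergence of the MLLQA algorithm

In this Section, the data are arbitrary. With the MLLQA weight $q$, define
$$K(t)=J(t)+\int_0^t r\,q(r)\,dr,\qquad F(\beta)=\frac{\|y-X\beta\|^2}{2n}+\sum_jK(|\beta_j|).$$
Then $0\le K'\le2\lambda+\tau$, and
$$K'(t)=\lambda+(\lambda+\tau)\frac{t}{t+\tau}\quad\text{wherever }J'(t)=\lambda . \tag{4}$$
For SCAD, $K'(t)\le\tau$ when $t\ge a\lambda$.

**Theorem 3.1.** *From any initial value, MLLQA decreases $F$ and converges to a fixed point. Put $z=(y-X\beta)/(n\lambda)$. Then $\beta$ is a fixed point if and only if*
$$\lambda x_j^tz=K'(|\beta_j|)\operatorname{sign}\beta_j\ \text{ when }\beta_j\ne0,\qquad|x_j^tz|\le1\ \text{ when }\beta_j=0. \tag{5}$$

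**Proof of Theorem 3.1.** Condition (5) is the optimality condition of the strictly convex problem (2) at $\beta^{(k+1)}=\beta^{(k)}$.

For the descent we combine the majorizations of [21] and [13]. The function $J$ is concave. So is $u\mapsto\int_0^{\sqrt u}rq(r)\,dr$, whose derivative $q(\sqrt u)/2$ is nonincreasing. By their tangent inequalities, the criterion (2) plus a constant majorizes $F$ and equals it at $\beta^{(k)}$. Since $K'(t)\ge\tau t/(t+\tau)$, the function $F$ is coercive and the iterates are bounded. Hence $q\ge c>0$ along them, and
$$F(\beta^{(k+1)})+\tfrac c2\|\beta^{(k+1)}-\beta^{(k)}\|^2\le F(\beta^{(k)}).$$
As $J'$ and $q$ are Lipschitz, the optimality condition of (2) provides a subgradient of $F$ at $\beta^{(k+1)}$ of norm at most $C\|\beta^{(k+1)}-\beta^{(k)}\|$.

A bounded sequence with these two properties converges to a critical point if $F$ is continuous and has the Kurdyka–Łojasiewicz property [2, Theorem 2.9]. Our $F$ is built from finitely many polynomial and logarithmic pieces. It is therefore definable in an o-minimal structure and has that property [5]. Its critical points are the solutions of (5). ■

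REMARK. — Theorems 3.1 and 3.2 of [18] state monotonicity and stationarity for the penalty $J$, and they must be corrected by replacing $J$ with $K$. For example, take $n=p=X=1$ and $y=3\lambda/2$. The SCAD criterion has the unique minimizer $\lambda/2$, which MLLQA maps to $(\lambda/2)/(1+q(\lambda/2))$. The difference between $J$ and $K$ is the source of the results below.

## 4. Statistical study of the MLLQA estimator

In this Section, we study the limit $\hat\beta$ of MLLQA. We state the theorems first, then prove three lemmas and deduce the theorems from them.

### 4.1. SCAD penalty case

We use the following conditions.

**(A.1).** The errors are i.i.d., with a fixed law of mean $0$ and variance $\sigma^2>0$.

**(A.2).** The number $s$ is fixed and $\|\beta^*\|$ is bounded. The matrix $X_S$ is nonrandom, and $X_S^tX_S/n$ tends to a positive definite matrix $C_{11}$. The columns $x_j$, $j\in N$, are independent $\mathrm N(0,I_n)$ vectors, independent of $\varepsilon$.

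**(A.3).** $p=n^{\kappa+o(1)}$ and $\tau=n^{1/2-\mu+o(1)}$, with constants $1<\mu<\kappa$.

The inequality $\mu>1$ is the polynomial form of the condition $\sqrt n\tau\to0$ of [18]. Put
$$\lambda_U=\sigma\sqrt{\frac{2\log p}{n}},\qquad\lambda_*=\sqrt{1-\frac\mu\kappa}\;\lambda_U,\qquad Q_\lambda=\frac{\lambda_U}{\max(\lambda,\lambda_*)} .$$
If $\mu<3\kappa/4$, then $Q_\lambda$ stays below a constant smaller than $2$.

**Theorem 4.1.** *Assume (A.1)–(A.3), $s\ge1$ and $\mu<3\kappa/4$. Let $\bar\lambda$ satisfy $\lambda_U\le\bar\lambda=o(\min_{j\in S}|\beta_j^*|)$. Run MLLQA with SCAD from the initial value (3). Then, uniformly in $\lambda\in[\tau\log n,\bar\lambda]$:*

*(a) Oracle efficiency:* $\sqrt n\,\|\hat\beta_S-\hat\beta_S^{\rm or}\|\to_P0$.

*(b) Separation: w.h.p.* $\{j:|\hat\beta_j|>\lambda\}=S$, *and*
$$\max_{j\in N}\frac{|\hat\beta_j|}{\tau}=\frac{(Q_\lambda-1)_+}{2-Q_\lambda}+o_P(1).$$

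*(c) Cost of the irrelevant variables:* $\|\hat\beta_N\|^2=o_P(\tau\sqrt n)$.

*(d) Fit:* $\|y-X\hat\beta\|=(1+o_P(1))\,\sigma\sqrt n\,\min(1,\lambda/\lambda_*)$.

If the largest row norm of $X_S$ is $o(\sqrt n)$, then (a) and Lindeberg's theorem give $\sqrt n(\hat\beta_S-\beta^*_S)\to_D\mathrm N(0,\sigma^2C_{11}^{-1})$. When $\kappa>8/3$ we may take $\tau=n^{-3/2}$, and the whole vector $\hat\beta\in\mathbb R^p$ is then within $o_P(n^{-1/2})$ of the oracle. By (d), this remains true when the residuals are negligible compared with the noise.

The exponent $3/4$ cannot be improved in (b), whatever the initial value.

**Theorem 4.2.** *Assume (A.1)–(A.3) and $\mu>3\kappa/4$, and fix $H>0$. Then w.h.p. there is no $\lambda\in[\tau\log n,\lambda_*]$ for which MLLQA with SCAD has a fixed point satisfying $\max_{j\in N}|\beta_j|\le H\tau$.*

### 4.2. Lasso penalty case

Here $F$ is strictly convex by (4), so $\hat\beta$ does not depend on the initial value. The sparsity may grow, and the nonzero coefficients are arbitrary.

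**Theorem 4.3.** *Assume (A.1), (A.3) and $\mu<3\kappa/4$. Let $X$ have independent $\mathrm N(0,1)$ entries, independent of $\varepsilon$, and let $J(t)=\lambda t$. There are $c_0,C>0$, depending only on $\kappa$ and $\mu$, such that if $1\le s\le c_0n/\log p$, then w.h.p., for all $\lambda\ge\tau\log n$,*
$$\|\hat\beta-\beta^*\|^2\le Cs\max(\lambda,\lambda_U)^2+\sigma\tau\sqrt n. \tag{6}$$
*The bound (6) with $\lambda=0$ holds w.h.p. for the interpolator*
$$\operatorname*{argmin}_{X\beta=y}\ \sum_j\big\{2|\beta_j|-\tau\log(1+|\beta_j|/\tau)\big\}.$$

For $\kappa>8/3$, $\tau=n^{-3/2}$ and $\lambda\le\lambda_U$, the bound (6) is of the minimax order $\sigma^2s(\log p)/n$.

### 4.3. Three lemmas

We assume (A.1)–(A.3) and allow $s=0$. Dividing $y,\beta,\lambda,\tau$ by $\sigma$ does not change the algorithms, so we take $\sigma=1$. Throughout, $n$ is large, and the positive constants $c,C$ do not depend on $n$, $\lambda$ or the step $k$.

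Let $P_S$ be the projector on the column space of $X_S$, and let $P_S^\perp=I-P_S$. Let $V$ be the span of $X_S$ and $\varepsilon$, and let $\Pi$ be the projector on $V^\perp$. Standard Gaussian bounds and the law of large numbers give, w.h.p.,
$$\max_{j\in N}\|x_j\|\le2\sqrt n,\quad X_NX_N^t\succeq\tfrac34pI,\quad\|y\|\le C\sqrt n,\quad\|P_S^\perp\varepsilon\|=(1+o(1))\sqrt n, \tag{7}$$
$$\max_{j\in N}|x_j^tv|=(1+o(1))\sqrt{2\log p}\;\|v\|\quad\text{uniformly in }v\in V. \tag{8}$$
For (8), condition on $\varepsilon$ and use a finite net of the unit sphere of $V$, whose dimension is bounded.

Fix $\delta\in(0,1)$ and $0<\gamma<\min(\frac12,\mu-1,\kappa-\mu)$. Put
$$L=\lceil\log^2n\rceil,\qquad R=\{2(\kappa-\mu-\gamma)\log n\}^{-1/2},\qquad\mathcal B=\{z\in\mathbb R^n:\|z\|\le R\}.$$
For $x\sim\mathrm N(0,I_n)$, let $m(z)=|N|\,\mathbb P(|x^tz|>1)$. Let $M=n^{\mu+\gamma+o(1)}$ be its value when $\|z\|=R$. Finally, put
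$$\Lambda=\sqrt{nM}\log^3n,\qquad\rho=\tau\Lambda/\sqrt n=n^{-(\mu-1-\gamma)/2+o(1)} .$$

The next function describes an irrelevant coefficient in terms of the last $L+1$ residuals. Let $f_t(u)=\min\{(|u|-t)_+,\,1-\delta\}$. Given a history $Z=(z_0,\dots,z_L)\in\mathcal B^{L+1}$, thresholds $t_0=1$ and $t_1,\dots,t_L\in\{0,1\}$, and $\nu\in[\frac12,1]$, define
$$g(x;Z)=\operatorname{sign}(x^tz_0)\sum_{l=0}^L\ \prod_{i=0}^l\nu f_{t_i}(x^tz_i).$$
This function is bounded by $1/\delta$ and vanishes unless $|x^tz_0|>1$. It is Lipschitz in $x^tz_l$ with constant $(1-\delta)^l/\delta$.

**Lemma 4.4.** *We have $\sum_{j\in N}x_j\,g(x_j;Z)=\sum_{l=0}^L\alpha_lz_l+E(Z)$, with nonrandom coefficients $\alpha_l=\alpha_l(Z)$ satisfying*
$$m(z_0)/4\le\alpha_0\le m(z_0)/\delta,\qquad\sum_{l\ge1}|\alpha_l|\le\alpha_0/4. \tag{9}$$
*W.h.p., for all thresholds, all $\nu$ and all histories $Z,Z'$,*
$$\|E(Z)-E(Z')\|\le\Lambda\max_l\|z_l-z_l'\|+1/n,\qquad\|E(Z)\|\le\Lambda. \tag{10}$$

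**Proof of Lemma 4.4.** Let $E(Z)$ be the sum minus its mean. By Gaussian integration by parts, the mean is $\sum_l\alpha_lz_l$, where $\alpha_l$ is $|N|$ times the expected derivative of $g$ with respect to $x^tz_l$.

Let $U=x^tz_0$. The derivative with $l=0$ lies in $[\frac12,\frac1\delta]$ when $1<|U|<2-\delta$, and it is zero otherwise. For $l\ge1$, its absolute value is at most $(|U|-1)_+(1-\delta)^{l-1}/\delta$. Comparing Gaussian densities gives
$$\mathbb P(|U|>1+u)\le e^{-u/R^2}\,\mathbb P(|U|>1),\qquad u\ge0 .$$
Since $R\to0$, the bounds on $\alpha_0$ follow. Also $\sum_{l\ge1}|\alpha_l|\le R^2m(z_0)/\delta^2$, which proves (9).

For (10), fix a unit vector $e$ and put $D=\max_l\|z_l-z_l'\|$ and $Y=(x^te)\{g(x;Z)-g(x;Z')\}$. The $L^r$ norm of $Y$ is at most $CrD$, and $\mathbb P(Y\ne0)\le2M/|N|$. Hölder's inequality with exponent $\log|N|$ gives
$$|N|\,\mathbb E|Y|^r\le r!\,M\,(CD\log n)^r,\qquad r=2,3,\dots$$
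By Bernstein's inequality [6, Theorem 2.10], with probability at least $1-e^{-u}$,
$$e^t\{E(Z)-E(Z')\}\le CD\log n\,(\sqrt{Mu}+u).$$
Let $e$ range over a $\frac12$-net of the sphere, $(Z,Z',\nu)$ over a net of mesh $n^{-\kappa-4}$, and the thresholds over all their values. There are at most $\exp(Cn\log^3n)$ choices. A union bound with $u=C'n\log^3n=o(M)$ gives $\|E(Z)-E(Z')\|\le\Lambda D$ on the net.

On the event (7), $E$ is $Cnp$-Lipschitz in $(Z,\nu)$, so leaving the net costs at most $1/n$. The second inequality in (10) follows from $E(0)=0$. ■

From now on $\lambda\ge\tau\log n$ and $\nu=\lambda/(\lambda+\tau)$. We study sequences that satisfy, at each step $k$,
$$\begin{gathered}n\lambda z^k=y-X\beta^{(k)},\qquad\beta_j^{(k)}\,x_j^tz^k\ge0\quad\text{for all }j,\\ \beta_j^{(k)}=\nu\,(|\beta_j^{(k-1)}|+\tau)\operatorname{sign}(x_j^tz^k)\,f_1(x_j^tz^k)\quad\text{for }j\in N.\end{gathered} \tag{11}$$
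We need two kinds.

**(I) The capped iteration.** Start from (3), and at each step $k\ge1$ add to MLLQA the constraints $|\beta_j|\le\nu(1-\delta)(|\beta_j^{(k-1)}|+\tau)$ for $j\in N$. Put $z^0=\xi/(\nu\tau)$, and $z^k=0$ for $k<0$.

For $j\in N$, let $G_j=XX^t-x_jx_j^t+\omega I$ and $\xi_j=G_j^{-1}y$. These are independent of $x_j$, and $G_j\succeq pI/2$ by (7). The identity $\xi=\xi_j-G_j^{-1}x_j\,(x_j^t\xi)$ implies $|x_j^t\xi|\le|x_j^t\xi_j|$. Thus w.h.p. $\max_{j\in N}|\beta_j^{(0)}|\le C\sqrt{n\log p}/p=o(\tau)$, and
$$\|z^0\|\le n^{-c},\qquad\|z^0-\xi_j/(\nu\tau)\|\le\tau,\qquad|\beta_j^{(0)}|=\tau\nu f_0(x_j^tz^0). \tag{12}$$
By induction, the constraints keep $|\beta_j^{(k)}|\le\tau(1-\delta)/\delta\le\lambda$ on $N$, where $J'=\lambda$. The optimality conditions then give (11).

**(II) Regular fixed points.** We call a fixed point of MLLQA *regular* if $|\beta_j|\le\lambda$ and $|x_j^tz|\le2-\delta$ for all $j\in N$. We regard it as a constant sequence in which every $k\in\mathbb Z$ is a step. It satisfies (11), and again $|\beta_j|\le\tau(1-\delta)/\delta$ on $N$.

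Let $Z^k=(z^k,\dots,z^{k-L})$. All thresholds equal $1$, except that $z^0$ has threshold $0$ in case (I).

**Lemma 4.5.** *W.h.p., uniformly over $\lambda\ge\tau\log n$, over sequences of both kinds and over their steps $k$, we have $z^k\in\mathcal B$ and*
$$y-X_S\beta_S^{(k)}=A_kz^k+\tau\sum_{l\ge1}\alpha_l(Z^k)z^{k-l}+\tau E(Z^k)+O(\tau/n), \tag{13}$$
*where $A_k=n\lambda+\tau\alpha_0(Z^k)\ge\sqrt n$. Moreover,*
$$\|\Pi z^k\|\le Cn^{-c},\qquad\max_{j\in N}|x_j^t\Pi z^k|=o(1). \tag{14}$$

**Proof of Lemma 4.5.** *Size of the residual.* By (11),
$$y^tz^k\ge\nu\tau\sum_{j\in N}|x_j^tz^k|\,f_1(x_j^tz^k).$$
Suppose that $\|z^k\|>R$, and put $e=z^k/\|z^k\|$. Lemma 4.4 for the history $(Re,0,\dots,0)$ gives
$$\|y\|\ge\nu\tau\sum_{j\in N}|x_j^te|\,f_1(Rx_j^te)\ge\tau(MR/4-\Lambda)=n^{1/2+\gamma+o(1)} .$$
This contradicts (7), so $z^k\in\mathcal B$.

*The recursion.* Unrolling (11) shows that $|\beta_j^{(k)}/\tau-g(x_j;Z^k)|\le(1-\delta)^L/\delta$, which is smaller than every power of $1/n$. Lemma 4.4 now gives (13).

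The left side of (13) has norm at least $\|P_S^\perp\varepsilon\|$. The right side has norm at most $\frac54A_kR+o(\sqrt n)$. Hence $A_k\ge\sqrt n$. Projecting (13) on $V^\perp$ gives
$$\Big\|\Pi\Big(z^k+\sum_{l\ge1}c_{kl}z^{k-l}+\zeta_kE(Z^k)\Big)\Big\|\le\frac1n,\qquad\sum_l|c_{kl}|\le\frac14,\quad0\le\zeta_k\le\frac\tau{\sqrt n}, \tag{15}$$
where $c_{kl}=\tau\alpha_l(Z^k)/A_k$ and $\zeta_k=\tau/A_k$. Therefore
$$\|\Pi z^k\|\le\tfrac14\sup_i\|\Pi z^i\|+\rho+1/n .$$
With (12), this proves the first part of (14).

*Removal of one column.* We use the leave-one-out idea (see [9]). The iteration may be unstable inside $V$, so we remove a column only from the recursion (15), which contracts, and take a union bound over the other quantities.

Consider the window of indices $k-L^2-L\le i\le k$. Its *parameters* are:

- the number $\nu$ and the vectors $(I-\Pi)z^i\in V$;
- the numbers $c_{il}$ and $\zeta_i$ for the steps $i>k-L^2$, subject to the bounds in (15);
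- in case (I), the position of the index $0$, if it lies in the window.

There are $O(L^3)$ bounded real parameters. We cover their range by $\exp(C\log^7n)$ closed cells $\Omega$ of side $n^{-\kappa-4}$, each with a single position of the index $0$, or none. The cells depend on neither $k$ nor $\lambda$.

Fix $j\in N$ and put $\eta=2\tau/\delta+1/n$. Consider all sequences in $\mathcal B$, indexed by the window, that satisfy the following conditions for some parameters in $\Omega$:

- At each step $i>k-L^2$, inequality (15) holds with $E(Z)-x_jg(x_j;Z)$ in place of $E(Z)$ and with $\eta$ in place of $1/n$.
- If the cell places the index $0$ in the window, then $\|z^0-\xi_j/(\nu\tau)\|\le\eta$, and $z^i=0$ for $i<0$.

Let $W_{j\Omega}$ be the set of the resulting vectors $\Pi z^k$. This set does not depend on $x_j$. Since $\zeta_i\|x_jg(x_j;Z)\|\le2\tau/\delta$, the true $\Pi z^k$ belongs to $W_{j\Omega}$ when $\Omega$ is the cell of its parameters.

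The set $W_{j\Omega}$ has diameter at most $C\eta$. To see this, take two of the sequences above and put $d_i=\|\Pi(z^i-z'^i)\|$. Restore column $j$, subtract the two recursions, and use (10) with $\zeta_i\Lambda\le\rho$. At each step $i>k-L^2$, this gives
$$d_i\le\tfrac14\max_{1\le l\le L}d_{i-l}+\rho\max_{0\le l\le L}d_{i-l}+C\eta .$$
Hence $d_i\le\frac12\max_{1\le l\le L}d_{i-l}+C\eta$. In case (I), we also have $d_i\le3\eta$ for $i\le0$. After $L$ blocks of $L$ indices, $d_k\le2^{1-L}R+C\eta\le C'\eta$.

Let $w_{j\Omega}$ be the first point of a fixed dense sequence in $\mathbb R^n$ that lies within $\eta$ of $W_{j\Omega}$, or $0$ if that set is empty. This choice is measurable, because $W_{j\Omega}$ is the projection of a compact set defined by continuous constraints. It is independent of $x_j$. By a union bound, w.h.p. $|x_j^tw_{j\Omega}|\le\|w_{j\Omega}\|\log^4n$ for all $j$ and $\Omega$. For the true cell we conclude that
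$$|x_j^t\Pi z^k|\le C(n^{-c}+\eta)\log^4n+C\sqrt n\,\eta .$$
This tends to zero because $\sqrt n\tau\to0$. ■

For a constant history we write $g(x;z)$, $E(z)$ and $\alpha(z)=\sum_l\alpha_l$. Here every $\alpha_l$ is nonnegative, and $\alpha(z)$ is of the order of $m(z)$ by (9). At a regular fixed point, (13) becomes
$$y-X_S\beta_S=Az+\tau E(z)+O(\tau/n),\qquad A=n\lambda+\tau\alpha(z)\ge\sqrt n. \tag{16}$$
The ratio $A/n$ acts as the effective penalty level. The next lemma shows that it does not fall below $\lambda_*$ asymptotically.

**Lemma 4.6.** *Let $\bar\lambda\to0$. W.h.p., uniformly over $\lambda\in[\tau\log n,\bar\lambda]$ and over regular fixed points,*
$$\frac An=(1+o(1))\max(\lambda,\lambda_*),\quad A\|z\|=(1+o(1))\sqrt n,\quad\max_{j\in N}|x_j^tz|=Q_\lambda+o(1), \tag{17}$$
$$\sqrt n\,\|\beta_S-\hat\beta_S^{\rm or}\|\le C\big(A\|X_S^tz\|/\sqrt n+\rho\big). \tag{18}$$

**Proof of Lemma 4.6.** By (5), $\|X_S^tz\|\le C$, so $\|P_Sz\|\le C/\sqrt n$. Also $A\le n\lambda+C\tau M=o(n)$. Thus $A\|P_Sz\|=o(\sqrt n)$, and applying $P_S^\perp$ to (16) gives $A\|z\|=(1+o(1))\sqrt n$.

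Put $\theta=1/\|z\|=(1+o(1))A/\sqrt n$, and fix $\epsilon>0$.

- If $\theta\le(1-\epsilon)\sqrt n\lambda_*$, the Gaussian tail gives $\tau\alpha(z)\ge n^{1/2+c}$. This contradicts $A=O(\sqrt n\,\theta)$.
- If $\theta\ge(1+\epsilon)\sqrt n\lambda_*$, it gives $\tau\alpha(z)=o(\sqrt n)$, and so $A=(1+o(1))n\lambda$.

Since always $A\ge n\lambda$, the first assertion of (17) follows. The last one follows from (8) and (14).

For (18) we show that $\tau\|P_SE(z)\|\le C\rho$. Put $z'=P_S^\perp z$. By (10), $\tau\|E(z)-E(z')\|\le C\rho$. Thus (16) implies
$$\|z'+\tau b\,P_S^\perp E(z')-b\,P_S^\perp\varepsilon\|\le n^{-1/2},\qquad b=1/A\in[0,n^{-1/2}]. \tag{19}$$
Cover the range of $(b,\nu)$ by polynomially many cells of side $n^{-\kappa-4}$. For each cell, consider the vectors $z'\in\mathcal B$ orthogonal to $X_S$ that satisfy (19) for some $(b,\nu)$ in the cell. This set depends only on $P_S^\perp X_N$ and $\varepsilon$. By (10) and $\tau b\Lambda\le\rho$, its diameter is at most $4/\sqrt n$.

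If the set is nonempty, choose as before a point $\tilde z\in\mathcal B$, orthogonal to $X_S$ and within $1/\sqrt n$ of the set. Fix also a value of $\nu$ in the cell. Given $P_S^\perp X_N$ and $\varepsilon$, the vector $P_SE(\tilde z)=\sum_{j\in N}P_Sx_j\,g(x_j;\tilde z)$ is centered Gaussian, with covariance $P_S\sum_jg(x_j;\tilde z)^2$. By Lemma 4.4,
$$\sum_{j\in N}g(x_j;\tilde z)^2\le\frac1\delta\sum_{j\in N}g(x_j;\tilde z)\,x_j^t\tilde z\le C(MR^2+\Lambda R)\le M .$$
So w.h.p. $\|P_SE(\tilde z)\|\le\sqrt M\log n\le\Lambda/\sqrt n$ for all cells.

For the true cell, $\|z-\tilde z\|\le C/\sqrt n$, and (10) gives $\tau\|P_SE(z)\|\le C\rho$. Applying $P_S$ to (16) now yields $X_S(\hat\beta_S^{\rm or}-\beta_S)=AP_Sz+O(\rho)$, which proves (18). ■

### 4.4. Proofs of the theorems

**Proof of Theorem 4.1.** Since $\mu<3\kappa/4$, we can choose $\gamma$ and $\delta$ so small that $\sqrt{\kappa/(\kappa-\mu-\gamma)}<2-3\delta$. By (8) and Lemma 4.5, the capped iteration satisfies
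$$\max_{j\in N}|x_j^tz^k|\le(1+o(1))R\sqrt{2\log p}+o(1)\le2-2\delta\qquad\text{for all }k\ge1. \tag{20}$$
The added constraints are therefore never active, and the capped iteration is MLLQA itself. By Theorem 3.1 it converges. Its limit is a regular fixed point that also satisfies (20). So far we have used neither $s\ge1$ nor the upper bound on $\lambda$.

By (17) and (18), $\|\hat\beta_S-\beta_S^*\|=O_P(\bar\lambda)$. Hence w.h.p. $|\hat\beta_j|>a\lambda$ on $S$, and then (5) gives $|x_j^tz|\le\tau/\lambda$ on $S$. A second use of (18) gives
$$\sqrt n\,\|\hat\beta_S-\hat\beta_S^{\rm or}\|\le C\Big(\sqrt n\,\tau+\frac{\sqrt n\,\lambda_*}{\log n}+\rho\Big)\to0 ,$$
which is (a).

For $j\in N$, (11) gives $|\hat\beta_j|/\tau=\nu f/(1-\nu f)$ with $f=(|x_j^tz|-1)_+$. Since $\nu\to1$ uniformly, (b) follows from (17).

Next, $\|\hat\beta_N\|_1\le\sum_j\hat\beta_jx_j^tz\le y^tz\le C\sqrt nR$. Multiplying by $\|\hat\beta_N\|_\infty\le\tau/\delta$ proves (c). Finally, (d) follows from $\|y-X\hat\beta\|=n\lambda\|z\|$ and (17). ■

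**Proof of Theorem 4.2.** By (4) and (5), such a fixed point has $|x_j^tz|\le1+H/(\nu(H+1))$ on $N$. For large $n$ it is therefore regular with $\delta=1/(2H+2)$. But (17) gives $\max_{j\in N}|x_j^tz|=(1-\mu/\kappa)^{-1/2}+o(1)>2$, a contradiction. ■

**Proof of Theorem 4.3.** We use Section 4.3 with all $p$ columns in the role of $N$, and with $\gamma,\delta$ as in (20). Put
$$h(u)=\operatorname{sign}(u)\frac{\nu f_1(u)}{1-\nu f_1(u)},\qquad\Psi(z)=n\lambda z+\tau\sum_{j=1}^px_j\,h(x_j^tz).$$
On $\mathcal B$ we have
$$\Psi(z)=A(z)z+\tau E(z)+O(\tau/n),\qquad A(z)=n\lambda+\tau\alpha(z). \tag{21}$$
Moreover, $A(z)$ is a nondecreasing function of $\|z\|$. Indeed, $\alpha(z)$ is the mean of a nonnegative function of $x^tz$ that vanishes on $[-1,1]$, and outside this interval the $\mathrm N(0,r^2)$ density increases with $r\le1$.

First take the response $\varepsilon$ and the initial value $0$. The capped iterates stay below $\lambda$, where the two penalties agree. The first paragraph of the proof of Theorem 4.1 therefore provides $\bar z\in\mathcal B$ with $\Psi(\bar z)=\varepsilon$, $\max_j|x_j^t\bar z|\le2-2\delta$ and $A(\bar z)\ge\sqrt n$.

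*A cone condition.* For the response $y$, put $z=(y-X\hat\beta)/(n\lambda)$ and write $\hat\beta_j=\tau h(x_j^tz)+b_j$. By (4) and (5), $|x_j^tz|\le3$. Moreover $b_j$ has the sign of $x_j^tz$, and it vanishes unless $|x_j^tz|>2-\delta$.

With $\Delta=b-\beta^*$ we have $\Psi(z)-\Psi(\bar z)=-X\Delta$. Since $h$ is nondecreasing,
$$0\le(z-\bar z)^t\{\Psi(z)-\Psi(\bar z)\}\le5\|\Delta_S\|_1-\delta\|\Delta_{S^c}\|_1. \tag{22}$$
By [16], w.h.p. $\|Xv\|\ge\sqrt n\|v\|/4-9\sqrt{\log p}\,\|v\|_1$ for all $v\in\mathbb R^p$. For small $c_0$ it follows that
$$\|X\Delta\|\ge\sqrt n\,\|\Delta\|/8,\qquad\|\Delta\|_1\le C\sqrt{s/n}\,\|X\Delta\|. \tag{23}$$

*The residual stays in $\mathcal B$.* Suppose that $z\in\mathcal B$, and write $A=A(z)$. From (21), (23) and $\Psi(z)=\varepsilon-X\Delta$,
$$A\|z\|^2\le2\sqrt n\|z\|+3\|\Delta\|_1\le2\sqrt n\|z\|+C\sqrt{s/n}\,\big(2\sqrt n+A\|z\|\big).$$
If $\|z\|\ge(2\log p)^{-1/2}$ and $c_0$ is small, this gives $A\|z\|\le6\sqrt n$. Otherwise $m(z)\le2$. In both cases,
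$$\tau\alpha(z)\le6n\lambda_U,\qquad\tau\alpha(z)\|z\|\le6\sqrt n. \tag{24}$$
This excludes $\|z\|=R$, where $\tau\alpha(z)=n^{1/2+\gamma+o(1)}$.

Now replace $\beta^*$ by $t\beta^*$, $0\le t\le1$. The minimizer of $F$, and hence $z$, is continuous in $t$. At $t=0$ we have $z=\bar z$, and $z$ never reaches the boundary of $\mathcal B$. So $z\in\mathcal B$ at $t=1$, and (24) holds for both $z$ and $\bar z$.

*The error bound.* Put $A_+=A(z)+A(\bar z)\le14n\max(\lambda,\lambda_U)$ and $d=\|z-\bar z\|$. We have
$$(z-\bar z)^t\{A(z)z-A(\bar z)\bar z\}=\tfrac12A_+d^2+\tfrac12\{A(z)-A(\bar z)\}(\|z\|^2-\|\bar z\|^2)\ge\tfrac12A_+d^2 .$$
Since $\tau\Lambda=o(A_+)$, relations (10), (21) and (22) give
$$A_+d^2\le C(\sqrt s\,\|\Delta\|+\tau/n).$$

Let $P$ be the projector on $\bar z^\perp$. By (10) and (21), $\|PX\Delta\|\le A_+d+C\tau/n$. On the other hand, w.h.p. $\|X^t\varepsilon\|_\infty\le2\sqrt{\log p}\,\|\varepsilon\|$. With (23) and small $c_0$, this gives $|\varepsilon^tX\Delta|\le\frac12\|\varepsilon\|\|X\Delta\|$. As $A(\bar z)\bar z=\varepsilon+o(\sqrt n)$, we obtain $\|PX\Delta\|\ge\frac12\|X\Delta\|$. Combining these bounds,
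$$n\|\Delta\|^2\le CA_+(\sqrt s\,\|\Delta\|+\tau/n),\qquad\text{hence}\qquad\|\Delta\|\le C\sqrt s\,A_+/n .$$
Finally, by (21) and (24),
$$\tau^2\sum_jh(x_j^tz)^2\le\frac\tau\delta\,z^t\{\Psi(z)-n\lambda z\}\le C\tau R\sqrt n=o(\tau\sqrt n).$$
This proves (6).

*The interpolator.* Replace $q(t)$ by $\lambda/(t+\tau)$. Then $\nu=1$ and $K(t)=\lambda\{2t-\tau\log(1+t/\tau)\}$. The condition $\lambda\ge\tau\log n$ served above only to ensure that $\nu\ge\frac12$, that $|x_j^tz|\le3$, and that $J'=\lambda$ at the capped coefficients. All three now hold for every $\lambda>0$. So (6) holds on one event for all $\lambda>0$. As $\lambda\downarrow0$, the minimizer of $F$ tends to the stated interpolator, because its penalty is strictly convex and coercive. ■

## 5. Comparison with the LLA and PLQA algorithms

In this Section, we run the two ingredients of the mixture with the same parameters. Every LLA step satisfies $\|X^t(y-X\beta)\|_\infty\le n\lambda$. It has a solution with at most $n$ nonzero coefficients, such as LARS returns, and we assume that such a solution is used.

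**Theorem 5.1.** *Assume (A.1)–(A.3), with the SCAD penalty. Then w.h.p.:*

*(a) For all $\lambda\le\lambda_*/4$ and any initial value, every LLA step satisfies $\|\beta_N^{(k)}\|^2\ge c\sigma^2/\log p$.*

*(b) If $\kappa-\mu>1/2$, then for all $\lambda\ge\tau\log n$, PLQA started from (3) satisfies $\sup_k\|\beta^{(k)}\|_\infty=o(\tau)$.*

When $\kappa\ge2$, the condition in (b) follows from $\mu<3\kappa/4$.

**Proof of Theorem 5.1.** (a) We follow the argument of [7, 15] for sparse interpolators. Take $\sigma=1$, and $\gamma$ so small that $R\le2/(\sqrt n\lambda_*)$. If $\|z\|=R$, the sum in Lemma 4.4 for the history $(z,0,\dots,0)$ is nonzero, so $|x_j^tz|>1$ for some $j\in N$. Hence the residual of an LLA step has norm at most $n\lambda R\le\sqrt n/2$. Applying $P_S^\perp$ to it gives $\|X_N\beta_N\|\ge\sqrt n/3$.

By Gaussian concentration and a union bound over at most $p^n$ sets, w.h.p. every $n$-column submatrix of $X_N$ has norm at most $C\sqrt{n\log p}$. This proves (a).

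(b) If $\|\beta^{(k)}\|_\infty\le\lambda$, then
$$\beta^{(k+1)}=DX^t(XDX^t+n\lambda I)^{-1}y,\qquad D=\operatorname{diag}(|\beta_j^{(k)}|+\tau).$$
By (7), $|\beta_j^{(k+1)}|\le(|\beta_j^{(k)}|+\tau)\,Cn/(\tau p)$, and $n/(\tau p)\to0$. Also $\|\beta^{(0)}\|_\infty\le Cn/p=o(\tau)$. The claim follows by induction. ■

As an example, take $p=n^3$, $\tau=n^{-3/2}$, $\lambda=1/n$ and a fixed $\beta_S^*$. Theorems 4.1 and 5.1 give Table 1.

| Method | Squared estimation error |
|---|---|
| LLA | at least $c\sigma^2/\log n$ |
| PLQA | $\lVert\beta^*\rVert^2+o_P(1)$ or more |
| MLLQA | that of the oracle, of order $\sigma^2/n$, plus $o_P(1/n)$ |

**Table 1.** *Asymptotic errors with identical tuning and the same ridge initial value.*

## 6. Conclusion

The sum of the linear and quadratic approximations minimizes a criterion whose penalty doubles its slope near the origin. In high dimension, this raises the effective penalty level from $\lambda$ to $\max(\lambda,\lambda_*)$, where $\lambda_*$ adapts to the unknown noise level. MLLQA therefore keeps oracle efficiency for values of $\lambda$ at which it almost interpolates the data, while LLA fits the noise harmfully and PLQA can miss the signal.

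The results are asymptotic and concern the limit of the iteration, so they do not account for the one-step simulations of [18]. We have not treated correlated irrelevant predictors, growing sparsity for SCAD, or the number of iterations needed.
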